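\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\ord}{\mathit{ord}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }

\title{\bf From Most Responsible Causes to Cardinality Repairs:\\ A Trichotomy for Self-Join-Free Denial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cardinality repair deletes only tuples that are most responsible causes for the violation of a denial constraint. Salimi and Bertossi stated the converse: a subset repair that deletes only such tuples is a cardinality repair. We show that this is false, and determine how much of it can be recovered for every single, self-join-free denial constraint without built-ins, all tuples being endogenous. Call a subset repair $j$-responsible if any $j$ or fewer of its deleted tuples are deleted together by some cardinality repair. On databases that can be repaired with $k$ deletions, the least $j$ that guarantees a cardinality repair is $1$, $2$ or $\Theta(k)$. The last case occurs exactly when the constraint has a triad. Without a triad, we obtain the exact worst-case approximation ratio of $1$-responsible repairs, an integer that can be read off the constraint. With a triad, no fixed $j$ gives a bounded ratio, and for one such constraint no $j=o(k)$ does. With a triad it also remains NP-hard to compute a cardinality repair given an oracle for the jointly deleted sets of up to $k^{1/2-\delta}$ tuples, for any fixed $\delta>0$.
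\end{abstract}

\section{Introduction}

A user who finds that a database violates an integrity constraint will want to know which tuples are to blame, and then which ones to remove. A system that ranks tuples by blame suggests an obvious way to go from the first question to the second: remove top-ranked tuples, and no more of them than necessary.

The ranking is provided by {\em causality}. A tuple is an {\em actual cause} for a boolean query if its removal makes the query false once some other tuples, its {\em contingency set}, have been removed. Its {\em responsibility} is larger when this set can be chosen smaller \cite{Meliou,Chockler}. The removals are described by {\em repairs}. For a denial constraint (DC), which forbids a conjunctive query to be true, a {\em subset repair} (S-repair) is a maximal consistent subinstance \cite{ABC}. A {\em cardinality repair} (C-repair) is one of maximum size \cite{LB}.

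Salimi and Bertossi \cite{SB} connected the two notions. They showed that the most responsible causes for a violation are the tuples deleted by some C-repair. In the other direction, they stated that an S-repair is a C-repair iff every tuple it deletes is a most responsible cause (\cite[prop.~8]{SB}, also \cite[prop.~4]{BS}). This would make the method above optimal. However, different deleted tuples may owe their status to different C-repairs, and the ``if'' direction fails on a database with nine tuples (Example~\ref{ex:path}).\footnote{The ``only if'' direction is correct. So is \cite[cor.~9]{SB}, which asks for a contingency set of minimum cardinality. Numbers refer to the arXiv versions.}

We investigate how far the statement can be restored. It can be weakened, by asking only for an approximation to a C-repair. Its hypothesis can also be strengthened, by asking that any $j$ deleted tuples be deleted {\em together} by a C-repair. We call such an S-repair {\em $j$-responsible}.

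The closest earlier work is on {\em resilience}, the number of tuples that a C-repair deletes. Freire et al.\ \cite{Freire} proved that, for self-join-free queries, it is NP-hard to compute if the query contains a pattern called a {\em triad}, and tractable otherwise. They also obtain the most responsible causes from resilience, which is the opposite direction to ours. Makhija and Gatterbauer \cite{MG} showed that the linear relaxation is exact in the tractable cases. In combinatorics, Gy\'arf\'as, Lehel and Tuza \cite{GLT} bounded the number of vertices of a uniform hypergraph in which every vertex lies in a minimum hitting set (see also \cite{KL}). The standard example there, a complete graph with a new vertex added to each edge, already gives an unbounded ratio for $j=1$ on arbitrary hypergraphs. We know of no earlier classification of constraints by this ratio, and of no bounds on it for $j>1$.

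Our results are for a single, self-join-free DC without built-ins, with all tuples endogenous. Below, $k$ bounds the number of tuples deleted by a C-repair.

\medskip
\noindent 1. \ Without a triad, the C-repairs are exactly the $2$-responsible S-repairs.

\noindent 2. \ Without a triad, the worst-case approximation ratio of $1$-responsible S-repairs is exactly an integer $\omega$ defined from the atoms of the DC. Every positive integer occurs.

\noindent 3. \ With a triad, the least $j$ that guarantees a C-repair lies between $\lfloor k/12\rfloor$ and $k+1$. Hence this least $j$ is always $1$, $2$ or $\Theta(k)$, and the statement in \cite{SB} holds for a DC iff it has no triad and $\omega=1$.

\noindent 4. \ (a) With a triad, the ratio for $j$-responsible repairs is $\Omega(k/j^2)$, for $j$ up to a constant times $\sqrt{k/\log k}$. \ (b) For every DC it is bounded when $j=\Omega(k)$. \ (c) For one fixed DC it is $\Omega((k/j)^{1/3})$, so the condition in (b) cannot be relaxed in general.

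\noindent 5. \ With a triad, and unless $P=\mathit{NP}$, no polynomial-time algorithm obtains a C-repair from an oracle for the jointly deleted sets of up to $k^{1/2-\delta}$ tuples, for fixed $\delta>0$.

\medskip
Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:def} introduces $j$-responsible repairs. Sections~\ref{sec:free} and~\ref{sec:triad} treat constraints without and with triads. Section~\ref{sec:cx} contains the complexity results, and Section~\ref{sec:disc} discusses what remains open. Proofs not given in the text are in the appendix.

\section{Preliminaries}\label{sec:prel}

An instance $D$ is a finite set of tuples. Throughout, $\Q$ is a boolean conjunctive query with $d$ atoms, without built-ins, in which no predicate occurs twice. The DC under consideration is $\neg\Q$. We omit the existential quantifiers. We assume that atoms have no constants or repeated variables, since these can be eliminated by discarding the tuples that do not match and dropping columns.

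$V(A)$ is the set of variables of atom $A$. A set of variables {\em meets} $A$ if it intersects $V(A)$. The graph $G$ has the variables of $\Q$ as vertices, two being adjacent if they occur in a common atom. Connectivity of sets of variables refers to $G$, and $N(Z)$ is the set of variables outside $Z$ with a neighbor in $Z$.

For a valuation $w$ of the variables, $w[A]$ is the tuple obtained from atom $A$. If all these tuples are in $D$, then $w$ is a {\em witness}, and we identify it with its set of $d$ tuples.

\head{Repairs.} A {\em hitting set} (HS) for $D$ is a subset of $D$ that intersects every witness. The S-repairs are the complements of the inclusion-minimal, or {\em S-minimal}, HSs. The C-repairs are the complements of the minimum HSs, whose size is denoted by $\tau(D)$. A HS $H$ is S-minimal iff each $t\in H$ has a {\em private witness}, one that intersects $H$ in $t$ alone.

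\head{Causes and Responsibility.} As in the characterization of repairs in \cite[sec.~4]{SB}, all tuples are {\em endogenous}, i.e.\ they may be causes and may be deleted. A set $\Gamma\subseteq D$ is a contingency set for $t$ if $D\sm\Gamma\models\Q$ and $D\sm(\Gamma\cup\{t\})\not\models\Q$. The responsibility of $t$ is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and $0$ if there is none. If $D\models\Q$, the largest responsibility is $1/\tau(D)$. It is attained exactly by the tuples that lie in a minimum HS \cite[cor.~4]{SB}, that is, by those with $\tau(D\sm\{t\})=\tau(D)-1$.

\head{Triads.} An atom $A$ is {\em minimal} if there is no atom $B$ with $V(B)\subsetneq V(A)$. Three minimal atoms form a {\em triad} \cite{Freire} if, for any two of them, some connected set of variables meets both and does not meet the third. The basic example is $\Q_\triangle\!:\ R(x,y)\wedge S(y,z)\wedge T(z,x)$.

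\section{Repairs From Most Responsible Causes}\label{sec:def}

\begin{definition}
(a) A set $J\subseteq D$ is {\em jointly most responsible} if it is contained in a minimum HS. \ (b) A HS $H$ is {\em $j$-responsible} if it is S-minimal and all its subsets with at most $j$ elements are jointly most responsible. We then also call the S-repair $D\sm H$ $j$-responsible.
\end{definition}

Condition (a) says that $\tau(D\sm J)=\tau(D)-|J|$. In causal terms, when the tuples of $J$ are removed one by one, each is a most responsible cause at the time of its removal.

The $1$-responsible repairs are the possible outputs of a simple procedure: delete all the most responsible causes, and then put tuples back for as long as consistency allows. According to \cite[prop.~8]{SB}, the output should be a C-repair.

\begin{example}\label{ex:path}
Let $\Q\!:\ P(x)\wedge R(x,y)\wedge S(y)$. Let $D$ contain $P(i)$ and $S(i)$ for $i=1,2,3$, and $R(1,1)$, $R(2,1)$, $R(2,2)$, $R(3,2)$, $R(3,3)$. The three witnesses $(x,y)=(i,i)$ are disjoint. So the $P$-tuples form a minimum HS, as do the $S$-tuples, and all six are most responsible causes.

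The set $H=\{P(1),P(2),S(2),S(3)\}$ is a HS, with private witnesses $(1,1)$, $(2,1)$, $(3,2)$ and $(3,3)$. Thus $D\sm H$ is $1$-responsible, but it is not a C-repair.
\end{example}

\begin{definition}
For $j,k\geq1$, \ $\loss_\Q(j,k)$ is the supremum of $|H|/\tau(D)$ over all instances $D$ with $1\leq\tau(D)\leq k$ and all $j$-responsible HSs $H$ for $D$. The {\em order} $\ord_\Q(k)$ is the least $j$ with $\loss_\Q(j,k)=1$.
\end{definition}

The loss is non-increasing in $j$ and non-decreasing in $k$. Two general bounds are immediate. Let $H$ be $j$-responsible and $\tau=\tau(D)$. If $j>\tau$, then $|H|=\tau$, because no $\tau+1$ tuples are jointly most responsible. Suppose $j\leq\tau$. Repeatedly branching on a witness that is not yet hit shows that there are at most $d^\tau$ minimum HSs. Every $j$-subset of $H$ lies in one of them, so $(|H|/\tau)^j\leq\binom{|H|}{j}/\binom{\tau}{j}\leq d^\tau$.

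\begin{proposition}\label{pro:general}
For every $\Q$, \ $\ord_\Q(k)\leq k+1$ and $\loss_\Q(j,k)\leq d^{k/j}$.
\end{proposition}

\section{Constraints Without Triads}\label{sec:free}

\subsection{C-repairs from pairs of causes}

We use the min-max property behind the flow algorithms of \cite{Meliou,Freire}. Its fractional version follows from \cite{MG} by duality. The appendix has a short direct proof.

\begin{lemma}\label{lem:pack}
If $\Q$ has no triad, every instance $D$ has $\tau(D)$ pairwise disjoint witnesses.
\end{lemma}

Fix such a family of witnesses. A minimum HS consists of exactly one tuple from each. So a $1$-responsible HS lies in their union, and a $2$-responsible HS also has at most one tuple in each of them. The latter therefore has at most $\tau(D)$ elements, which gives a corrected characterization.

\begin{theorem}\label{the:pairs}
If $\Q$ has no triad, an S-repair is a C-repair iff it is $2$-responsible.
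\end{theorem}

\begin{example}(ex.~\ref{ex:path} cont.)
$P(2)$ and $S(2)$ both belong to the witness $(2,2)$, one of the three disjoint ones. No C-repair deletes both, so $H$ is not $2$-responsible.
\end{example}

\subsection{The exact loss with single causes}

By the same argument, the loss for $j=1$ is at most the number of tuples that a $1$-responsible HS can have in one of the disjoint witnesses. The next definition describes the atoms from which these tuples can come.

\begin{definition}\label{def:tied}
Atom $A$ is {\em tied to} atom $B$ if some connected component $Z$ of $G-V(A)$ \ (i) meets $B$, \ (ii) meets a minimal atom, and \ (iii) satisfies $N(Z)\not\subseteq V(B)$. We denote by $\omega(\Q)$ the largest size of a set of atoms in which every atom is tied to every other.
\end{definition}

A single atom is such a set, so $1\leq\omega(\Q)\leq d$. Since $V(B)$ is a clique, at most one component satisfies (i). We denote it by $Z_A(B)$.

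\begin{theorem}\label{the:omega}
If $\Q$ has no triad, then \ $\sup_k \loss_\Q(1,k)=\omega(\Q)$.
\end{theorem}

In the upper bound, condition (iii) comes from the S-minimality of the HS, and (ii) from its tuples being most responsible. For the lower bound we take many disjoint witnesses and delete $\omega(\Q)$ tuples from each. The private witnesses of these tuples are made to overlap so much that they hardly increase $\tau$.

\begin{example}
None of the following queries has a triad.

(a) In Example~\ref{ex:path}, $P$ and $S$ are tied to each other, and $R$ is tied to neither. The worst-case ratio is $2$.

(b) In the chain $R_1(x_0,x_1)\wedge\cdots\wedge R_d(x_{d-1},x_d)$, \ $R_i$ is tied to $R_l$ iff $|i-l|\geq2$. The ratio is $\lceil d/2\rceil$.

(c) In $U(x)\wedge R(x,y)\wedge S(y,z)\wedge T(z,x)$, the atoms $R,S,T$ are tied to each other, and $R$ is not tied to $U$. The ratio is $3$, although only $U$ and $S$ are minimal.

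(d) In $U(x)\wedge R(x,y)\wedge S(x,y,z)\wedge T(x,z)$, condition (ii) never holds. The ratio is $1$.
\end{example}

\section{Constraints With Triads}\label{sec:triad}

An instance for $\Q_\triangle$ can be seen as a tripartite graph, with the tuples as edges and the witnesses as triangles. Edges in no triangle play no role. We construct our examples as such graphs, and carry them over to other queries by a refinement of the reduction in \cite{Freire}.

\begin{lemma}\label{lem:transfer}
Let $\Q$ have a triad, and let $T$ be a tripartite graph with every edge in a triangle. One can compute in polynomial time an instance $D$ for $\Q$, with a distinct tuple identified with each edge of $T$, such that:

\noindent(a) A set of edges is a HS for $T$ iff it is a HS for $D$.

\noindent(b) Any HS for $D$ can be converted in polynomial time into a HS for $T$ that is no larger.

\noindent(c) If each triangle has an edge that is in no other triangle, then testing whether $J\subseteq D$ is jointly most responsible reduces in polynomial time to the same test for at most $|J|$ edges of $T$.
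\end{lemma}

By (a) and (b), $\tau(D)=\tau(T)$, and S-minimal and minimum HSs for $T$ remain so for $D$. Hence $\loss_\Q(j,k)\geq\loss_{\Q_\triangle}(j,k)$ whenever $\Q$ has a triad.

It is convenient to allow conflicts between two edges as well. Let $\W$ be a list of pairs of vertex-disjoint edges of a tripartite graph $T$, possibly with repetitions. A {\em cover} is a set of edges of $T$ that intersects every triangle and every pair in $\W$. A pair can be simulated by an odd strip of triangles, a familiar kind of gadget \cite{Freire,MG}. What we need is that the simulation preserves joint responsibility.

\begin{lemma}\label{lem:wire}
From $T$ and $\W$ one can compute in polynomial time a tripartite graph $T^\W$ and a number $0\leq\lambda\leq5|\W|$ such that:

\noindent(a) $\tau(T^\W)$ is $\lambda$ plus the size of a minimum cover. Any HS $M$ for $T^\W$ yields in polynomial time a cover of size at most $|M|-\lambda$.

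\noindent(b) If $S$ is an S-minimal cover, and any $j$ or fewer of its edges lie in a common minimum cover, then $T^\W$ has a $j$-responsible HS of size $|S|+\lambda$.
\end{lemma}

\subsection{The trichotomy}

\begin{example}\label{ex:order}
For $m\geq2$, take vertices $y,x_1,\ldots,x_m,z_1,\ldots,z_m$. The edges are $c_i=x_iy$, \ $c'_i=yz_i$, all $x_iz_l$ with $i\neq l$, and $m$ further isolated edges $b_1,\ldots,b_m$. The pairs are $\{b_i,c_i\}$ and $\{b_i,c_i'\}$.

From $\{b_i,c_i,c_i'\}$ a cover contains either $b_i$ alone or at least two edges. If the former happens for $a$ indices, the cover also contains the $a(a-1)$ edges $x_iz_l$ among these indices. Its size is then at least $2m-a+a(a-1)=2m-1+(a-1)^2$. So the covers $S_i=\{b_i\}\cup\{c_l,c'_l\mid l\neq i\}$, of size $2m-1$, are minimum.

The cover $S=\{c_i,c_i'\mid 1\leq i\leq m\}$ is S-minimal and has size $2m$. Any $m-1$ of its edges miss some index $i$, and so lie in $S_i$. By Lemma~\ref{lem:wire}, $T^\W$ has an $(m-1)$-responsible HS that is not minimum, and $\tau(T^\W)<12m$.
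\end{example}

Combining this with Lemma~\ref{lem:transfer}, Proposition~\ref{pro:general} and Theorems~\ref{the:pairs} and~\ref{the:omega}, we obtain the classification.

\begin{theorem}\label{the:tri}
For a self-join-free query $\Q$ without built-ins, with all tuples endogenous:

\noindent(a) If $\Q$ has no triad and $\omega(\Q)=1$, then $\ord_\Q(k)=1$ for all $k$.

\noindent(b) If $\Q$ has no triad and $\omega(\Q)\geq2$, then $\ord_\Q(k)=2$ for all sufficiently large $k$.

\noindent(c) If $\Q$ has a triad, then $\lfloor k/12\rfloor\leq\ord_\Q(k)\leq k+1$ for all $k$.
\end{theorem}

Which case applies can be decided in polynomial time in $|\Q|$, by inspecting pairs and triples of atoms.

\subsection{Approximation with sets of causes}

In Example~\ref{ex:order} the repair misses the optimum by one tuple. One might still hope that a moderate $j$ guarantees a good approximation. This fails for every query with a triad.

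\begin{theorem}\label{the:grid}
There is a constant $c>0$ such that, if $\Q$ has a triad, $k\geq2$ and $j^2\log_2 k\leq ck$, then $\loss_\Q(j,k)\geq ck/j^2$.
\end{theorem}

The instance contains an $m\times m$ grid of tuples. A C-repair may delete any $2j$ of them, which it selects through their row and column numbers at a cost of about $jm$. A $j$-responsible repair may delete the whole grid.

Proposition~\ref{pro:general} gives a bounded loss once $j$ is a constant fraction of $k$. For the query
\[\Q_\star\!:\ P_1(x_1)\wedge\cdots\wedge P_{13}(x_{13})\wedge W(x_1,\ldots,x_{13})\]
nothing less is enough.

\begin{theorem}\label{the:star}
For all $j,k\geq1$, \ $\loss_{\Q_\star}(j,k)\geq\frac16\big\lfloor(k/(300j))^{1/3}\big\rfloor$. Hence, for a function $j(k)$, \ $\loss_{\Q_\star}(j(k),k)$ is bounded iff $j(k)=\Omega(k)$.
\end{theorem}

\section{Complexity Results}\label{sec:cx}

So far we have considered the worst $j$-responsible repair. An algorithm could try to make better use of the same information. Say that it has {\em access of order $j$} if, besides $D$, it receives the responsibility $1/\tau(D)$ of the most responsible causes, and an oracle that tells whether a set of at most $j$ tuples is jointly most responsible.

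With access of order $\tau(D)$, a C-repair is found by growing a jointly most responsible set one tuple at a time. Without a triad no oracle is needed \cite{Freire}.

\begin{theorem}\label{the:hard}
Let $\Q$ have a triad, and assume $P\neq\mathit{NP}$.

\noindent(a) For no $0<\delta<\frac12$ can a C-repair be computed in polynomial time with access of order $\tau(D)^{1/2-\delta}$.

\noindent(b) For every fixed $j$ there is an $\varepsilon>0$ such that a HS of size at most $(1+\varepsilon)\tau(D)$ cannot be computed in polynomial time with access of order $j$.
\end{theorem}

The proof builds hard instances on which the oracle's answers are known in advance. Gottlob \cite{Gottlob} used this strategy to show that minimal constraint networks are hard to solve.

\section{Discussion and Conclusions}\label{sec:disc}

We have determined for which self-join-free DCs the C-repairs can be recognized among the S-repairs from small sets of most responsible causes. If any fixed size is enough, then pairs are enough, and this happens exactly when there is no triad. The boundary is the same as for the tractability of resilience, but here it depends on no complexity assumption.

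\head{Functional dependencies.} With built-ins, tractability no longer implies a bounded order. Take $R(A,B,C)$ with $A\rightarrow B$, and tuples that all agree on $A$: one with $B=0$, and two for each of $B=1,\ldots,m$. The S-repair that keeps only the first tuple is $(m-1)$-responsible. It deletes $2m$ tuples, whereas a C-repair deletes $2m-1$. We have not classified DCs with built-ins or self-joins, sets of DCs, or instances with exogenous tuples.

\head{The order needed for approximation.} For $\Q_\star$ we know exactly which orders give a bounded loss. For an arbitrary query with a triad, and in particular for $\Q_\triangle$, our results only place the threshold between about $\sqrt{k/\log k}$ and $k$. We also do not know whether the exponent $\frac12$ in Theorem~\ref{the:hard}(a) can be raised.

\appendix
\section{Appendix: Proofs of Results}

We write $[m]=\{1,\ldots,m\}$. We will use the following {\em splicing} of witnesses. If witnesses $w$ and $w'$ agree on $N(Z)$, the valuation that follows $w'$ on $Z$ and $w$ elsewhere is a witness. Indeed, an atom $E$ that meets $Z$ has $V(E)\subseteq Z\cup N(Z)$ and gets the tuple $w'[E]$. Any other atom $E$ gets $w[E]$.

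\begin{proof}[\bf Proof of Lemma~\ref{lem:pack}]
We use Tucker's theorem \cite{Tucker}. Given a family of subsets of a finite set, the set can be linearly ordered so that all members of the family are intervals, unless it has an {\em asteroidal triple}. This is a triple of elements, any two of which are joined by a sequence of members, consecutive ones intersecting, none of which contains the third.

Choose minimal atoms $C_1,\ldots,C_r$, one for each variable set of a minimal atom. For a connected set $Z$ of variables, let $I(Z)$ be the set of those $C_i$ that $Z$ meets. If $I(Z)$ and $I(Z')$ intersect, then $Z\cup Z'$ is connected. So an asteroidal triple for the sets $I(Z)$ would be a triad, and we can number the $C_i$ so that every $I(Z)$ is an interval.

Suppose witnesses $w,w'$ have the same $C_i$-tuple. Let $Z$ be the union of the components of $G-V(C_i)$ that meet some $C_l$ with $l>i$. By the interval property, $Z$ meets no $C_l$ with $l\leq i$. Splicing gives a witness that agrees with $w$ on $C_1,\ldots,C_i$ and with $w'$ on $C_i,\ldots,C_r$.

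Form a layered digraph with the tuples $w[C_i]$ in layer $i$ and arcs $w[C_i]\rightarrow w[C_{i+1}]$, where $w$ ranges over all witnesses. By the previous paragraph and induction, its paths from layer $1$ to layer $r$ are exactly the sequences $w[C_1],\ldots,w[C_r]$. A vertex set that intersects all these paths is therefore a HS. By Menger's theorem there are $\tau(D)$ vertex-disjoint paths. Choose a witness for each. These witnesses are disjoint, because every $V(E)$ contains some $V(C_i)$, so two witnesses that share a tuple also share a $C_i$-tuple.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:omega}]
{\em Upper bound.} Let $H$ be $1$-responsible, and let $w$ be one of the $\tau(D)$ disjoint witnesses of Lemma~\ref{lem:pack}. Since $H$ lies in their union, it suffices to show $|H\cap w|\leq\omega(\Q)$. Let $a=w[A]$ and $b=w[B]$ be distinct tuples of $H$, with private witnesses $w_a$ and $w_b$. We show that $A$ is tied to $B$.

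The witness $w_a$ agrees with $w$ on $V(A)$ and does not contain $b$. So $V(B)\not\subseteq V(A)$, and some component $Z$ of $G-V(A)$ meets $B$. This is (i). Note that $N(Z)\subseteq V(A)$.

For (ii), let $v$ be the witness that follows $w_a$ on $Z$ and $w$ elsewhere. Then $b\notin v$. Take a minimum HS $M$ containing $b$, a tuple $v[E]\in M$, and a minimal atom $C$ with $V(C)\subseteq V(E)$. Every witness that contains $v[E]$ contains $v[C]$. So $(M\sm\{v[E]\})\cup\{v[C]\}$ is a minimum HS, and it contains the distinct tuples $b$ and $v[C]$. A minimum HS has only one tuple in $w$. Hence $v[C]\neq w[C]$, and $Z$ meets $C$.

For (iii), suppose $N(Z)\subseteq V(B)$. Then $w_a$ and $w_b$ both agree with $w$ on $N(Z)$. Consider the witness that follows $w_a$ on $Z$ and $w_b$ elsewhere. Its tuples are of the form $w_a[E]$ with $E\neq A$, or $w_b[E]$ with $E\neq B$. None of them is in $H$, a contradiction.

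\smallskip
{\em Lower bound.} We may assume $\omega(\Q)\geq2$. Let $K$ be a set of $\omega(\Q)$ atoms, each tied to every other. By (ii), some minimal atom has a variable, and hence every atom does. So the family $\mathcal U$ of those sets of variables that contain no $V(E)$ includes the empty set.

Let $P=[m]^{\mathcal U}$ and $n=|P|$. For $p\in P$, let $w_p$ assign to each variable $x$ the restriction of $p$ to $\{U\in\mathcal U\mid x\notin U\}$. (This is the way shares are distributed in the secret sharing scheme of \cite{ISN}.) Every tuple $w_p[E]$ determines $p$, since $V(E)\not\subseteq U$ for all $U\in\mathcal U$. In contrast, the values of $w_p$ on a set $U\in\mathcal U$ do not depend on $p(U)$.

For $A\in K$, let $w_{p,A}$ follow $w_p$ on $V(A)$ and assign a new constant $*_A$, a {\em star}, to all other variables. Let $D$ consist of the tuples of all the $w_p$ and $w_{p,A}$. Put
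\[H_A=\{w_p[A]\mid p\in P\},\qquad H=\textstyle\bigcup_{A\in K}H_A,\]
\[X=\{w_{p,A}[C]\mid p\in P,\ A\in K,\ C\mbox{ minimal},\ V(C)\not\subseteq V(A)\}.\]
In the definition of $X$ we have $V(C)\cap V(A)\in\mathcal U$, by minimality of $C$. So $|X|\leq d^2n/m$. The $w_p$ are disjoint, so $\tau(D)\geq n$.

Let $v$ be any witness, and let $Y_A$ be the set of variables to which it assigns $*_A$. If an atom $E$ meets $Y_A$, then $v[E]=w_{p,A}[E]$ for some $p$. Consequently $Y_A$ is a union of components of $G-V(A)$, and $v$ assigns no star to any variable in $N(Y_A)$. If $B\in K$ and $v[B]\notin H_B$, then $v[B]$ contains a star. In that case
\begin{equation}\label{eq:star}
Z_A(B)\subseteq Y_A\quad\mbox{for some }A\in K\sm\{B\}.
\end{equation}
By (ii), (\ref{eq:star}) implies that $v$ has a tuple in $X$. Thus {\em $H_B\cup X$ is a HS for every $B\in K$}, and $\tau(D)\leq n+|X|$.

Next, {\em $H$ is a HS}. Otherwise some witness $v$ satisfies (\ref{eq:star}) for all $B\in K$. Then there is a cyclic sequence $B_0,B_1,\ldots$ in $K$, with consecutive atoms distinct, such that $Z_i:=Z_{B_{i+1}}(B_i)\subseteq Y_{B_{i+1}}$ for all $i$. Let $I_i=V(B_i)\cap V(B_{i+1})$. Since $Z_i$ meets $B_i$, we have $I_i\subseteq N(Z_i)$, and the inclusion is strict by (iii). The variables in $N(Z_i)$ lie in $V(B_{i+1})$ and have no star, while those in $V(B_{i+1})\sm V(B_{i+2})\subseteq Z_{i+1}$ have one. So $N(Z_i)\subseteq I_{i+1}$. This gives $I_i\subsetneq I_{i+1}$ all around a cycle, which is impossible.

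$H$ is S-minimal, because $w_{p,A}$ is a private witness for $w_p[A]$. Indeed, by (i) its $B$-tuple contains a star for every other $B\in K$.

Finally, as long as $H$ contains a tuple that is not a most responsible cause in the current instance, remove that tuple from both $H$ and the instance. Such a step does not change $\tau$. The rest of $H$ remains a HS and keeps its private witnesses. We end with an instance $D^*$ with $\tau(D^*)=\tau(D)$, and a $1$-responsible HS $H^*$ for it. For each $B\in K$, the set $(H^*\cap H_B)\cup X$ is a HS for $D^*$, so $|H^*\cap H_B|\geq n-|X|$. For $m>d^2$ we get
\[\frac{|H^*|}{\tau(D^*)}\ \geq\ \omega(\Q)\,\frac{1-d^2/m}{1+d^2/m},\]
which tends to $\omega(\Q)$ as $m$ grows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:transfer}]
Let $A_1,A_2,A_3$ be a triad, and let $Z_i$ be the component of $G-V(A_i)$ that meets the other two atoms. Call a variable {\em lateral} if it lies outside $V(A_i)\cup Z_i$ for some $i$. Call an atom, and its tuples, lateral if the atom has a lateral variable. The $A_i$ are not lateral.

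Let $n$ be one more than the number of edges of $T$. Take a triangle $u=(u_1,u_2,u_3)$, with $u_i$ in the $i$th part, and $s\in[n]$. Define $w_{u,s}(x)$ as the list of those $u_i$ for which $x\in Z_i$, followed by $s$ if $x$ is lateral. Let $D$ consist of the tuples of all the $w_{u,s}$.

For a non-lateral atom $E$, the tuple $w_{u,s}[E]$ records exactly the $u_i$ with $V(E)\not\subseteq V(A_i)$. The sets $V(A_i)$ are distinct and minimal, so at most one index is left out. The tuple thus records an edge of $u$, or all of $u$. The $A_i$-tuple records the edge opposite to $u_i$, and we identify it with that edge.

Let $v$ be a witness. Adjacent variables of $Z_i$ record the same vertex of the $i$th part, so all of $Z_i$ records a single vertex $u_i$. The three tuples $v[A_i]$ show that $u=(u_1,u_2,u_3)$ is a triangle. So $v$ has the same non-lateral tuples as $w_{u,1}$. This proves (a).

For (b), let $M$ be a HS for $D$. If $|M|\geq n$, return all edges. Otherwise some $s$ occurs in no lateral tuple of $M$. The non-lateral tuples of $M$ then intersect $w_{u,s}$ for every $u$, and so they form a HS. Replace each such tuple $t$ by an edge $\pi(t)$: the edge it records, or an edge of the triangle it records. The result is a HS for $T$.

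For (c), the last paragraph shows that minimum HSs have no lateral tuples. If $t$ records a triangle, choose as $\pi(t)$ an edge that is in no other triangle. Now $t$ and $\pi(t)$ lie in the same witnesses, for every non-lateral $t$. Hence $J$ is jointly most responsible iff it has no lateral tuple, $\pi$ is injective on $J$, and $\pi(J)$ is jointly most responsible in $T$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:wire}]
For each pair $\{e,f\}$ in $\W$ we add a {\em strip}. Its vertices are $v_0,\ldots,v_{L+1}$, where $e=v_0v_1$ and $f=v_Lv_{L+1}$ are its {\em ends}, and the other vertices are new. Vertices whose indices differ by $1$ or $2$ are joined, and the vertices are assigned to the three parts cyclically. The numbers $7,9,11$ have different residues modulo $3$. So we can choose $L=2\ell+1$ among them, and name the endpoints of $f$, so that the parts fit. Let $\lambda$ be the sum of the numbers $\ell$ over all strips.

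A new triangle contains a new vertex $v_i$, and so lies within $v_{i-2},\ldots,v_{i+2}$. As $L\geq7$, these vertices do not include endpoints of both $e$ and $f$. Hence the new triangles are exactly $\Delta_i=v_{i-1}v_iv_{i+1}$, for $i\in[L]$. Put $p_i=v_iv_{i+1}$. Then $\Delta_i$ consists of $p_{i-1}$, $p_i$, and an edge that is in no other triangle.

The $\ell$ triangles of even index are edge-disjoint and have only new edges. The $\ell+1$ of odd index are also edge-disjoint. So a HS $M$ has at least $\ell$ new edges in the strip, and at least $\ell+1$ if it contains neither end. The edges of $M$ in $T$, with one end added for each pair they miss, thus form a cover of size at most $|M|-\lambda$.

Conversely, we {\em lift} a cover $S$ as follows. For each strip choose an end in $S$, its {\em anchor}. Add $p_2,p_4,\ldots,p_{2\ell}$ if the anchor is $e$, and $p_1,p_3,\ldots,p_{2\ell-1}$ if it is $f$. The result is a HS of size $|S|+\lambda$. This proves (a).

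For (b), let $H$ be a lift of $S$. Each added edge has a private triangle of even index. Each edge of $S$ is the only edge of $S$ in some triangle of $T$ or in some pair. In the second case it is the anchor of that strip, and the adjacent triangle $\Delta_1$ or $\Delta_L$ is private to it. So $H$ is S-minimal.

Given at most $j$ edges of $H$, replace each new one by the anchor of its strip. The resulting edges of $S$ lie in a minimum cover. Lift this cover, keeping the same anchors on the strips involved. We obtain a minimum HS that contains the given edges.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:grid}]
Let $g=2j$ and $m=2^h>g$. Start from the complete tripartite graph with parts $\{x_\sigma\}$, $\{y_0,\ldots,y_g\}$ and $\{z_\sigma\}$, where $\sigma$ ranges over $\{0,1\}^h$. The $m^2$ edges $x_\sigma z_{\sigma'}$ form the {\em grid}.

\smallskip
{\em A formula.} We define a CNF formula in blocks. For $i\in[g]$, block $\varphi_i$ has $2h$ variables that form an {\em address} $(\alpha_i,\beta_i)\in\{0,1\}^h\times\{0,1\}^h$. It also has variables $s_{i,\sigma}$ and $s'_{i,\sigma}$ for all binary strings $\sigma$ of length at most $h$. Its clauses are $s_{i,\epsilon}$, for the empty string $\epsilon$, and
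\[s_{i,\sigma}\wedge(\mbox{bit $|\sigma|+1$ of $\alpha_i$ is $a$})\rightarrow s_{i,\sigma a}\qquad(|\sigma|<h,\ a\in\{0,1\}),\]
together with the same clauses for $s'$ and $\beta_i$. They force $s_{i,\alpha_i}$ and $s'_{i,\beta_i}$ to be true.

For $i<i'$, block $\varphi_{ii'}$ has its own variables $e_0,\ldots,e_{2h}$. Its clauses are $e_0$, $\neg e_{2h}$, and
\[e_{l-1}\wedge(\mbox{bit $l$ of both addresses $i$ and $i'$ is $a$})\rightarrow e_l\qquad(l\in[2h],\ a\in\{0,1\}).\]
They force the two addresses to differ.

Any list of $g$ distinct addresses has a {\em canonical} satisfying assignment. In it, $s_{i,\sigma}$ and $s'_{i,\sigma}$ say that $\sigma$ is a prefix of $\alpha_i$ and of $\beta_i$, resp., and $e_l$ says that the two addresses agree on their first $l$ bits.

\smallskip
{\em The pairs.} We apply the usual reduction from satisfiability to vertex cover \cite{GJ}. For each literal $\xi$ there is an edge $t(\xi)$, paired with the edge of the opposite literal. Each clause has one further edge for each of its literals $\xi$. This edge is paired with $t(\xi)$ and with the other edges of the clause. All these edges are new and isolated, except that, for $|\sigma|=h$,
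\[t(\neg s_{i,\sigma})=x_\sigma y_i,\qquad t(\neg s'_{i,\sigma})=y_iz_\sigma .\]
Each of these edges belongs to the block of its variable or clause.

A cover contains at least one edge for each variable, and omits at most one edge of each clause. Let $b$ be the total number of block edges required in this way. A block is {\em tight} for a cover if the cover contains only the required number of its edges. For each variable of a tight block, declare true the literal whose edge is in the cover. Each clause of a tight block has an omitted edge, and hence a literal $\xi$ with $t(\xi)$ in the cover.

It follows that a tight $\varphi_i$ is satisfied. The cover then omits $x_{\alpha_i}y_i$ and $y_iz_{\beta_i}$, and so contains the grid edge $x_{\alpha_i}z_{\beta_i}$. Likewise, if $\varphi_i$, $\varphi_{i'}$ and $\varphi_{ii'}$ are all tight, the two addresses differ.

\smallskip
{\em Minimum covers.} Given a cover, charge each $i\in[g]$ as follows. If $\varphi_i$ is not tight, charge $i$ to it. If it is tight and has the same address as a tight $\varphi_{i'}$ with $i'<i$, charge $i$ to the non-tight block $\varphi_{i'i}$. Otherwise charge $i$ to its grid edge. No block or grid edge is charged twice, so the cover has at least $b+g$ edges not incident to $y_0$.

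If the cover contains all edges $x_\sigma y_0$, or all edges $y_0z_\sigma$, its size is therefore at least $b+g+m$. Otherwise it omits one edge of each kind. The $2m-1$ triangles through either of these two edges are otherwise edge-disjoint and have no block edges. So the size is at least $b+2m-1\geq b+g+m$ in this case too.

For a list $\bar a$ of distinct addresses, let $B(\bar a)$ contain the edges $t(\xi)$ of the literals that are true in the canonical assignment, and all edges of each clause except that of its first true literal. Add the $g$ addressed grid edges and all edges $x_\sigma y_0$. The result $S(\bar a)$ is a cover of size $b+g+m$, and hence a minimum one.

\smallskip
{\em The large cover.} Fix $\bar a$, and let $S$ consist of $B(\bar a)$ and the whole grid. This is a cover. It is S-minimal, because all blocks are tight and each grid edge has a private triangle through $y_0$.

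Let $J\subseteq S$ have $j_1$ grid edges and $j_2$ block edges, with $j_1+j_2\leq j$. Whether a block edge is in $B(\bar a)$ depends on at most two addresses. Keep the at most $2j_2$ addresses on which the block edges of $J$ depend. At least $j_1$ positions of the list remain free. Use them for the grid edges of $J$ not yet addressed, and complete to a list $\bar a'$ of distinct addresses. Then $J\subseteq S(\bar a')$.

The formula has $O(gm+g^2h)$ variables and clauses, and each clause has at most four literals. By Lemmas~\ref{lem:wire} and~\ref{lem:transfer}, $\Q$ has an instance with a $j$-responsible HS of size at least $m^2$ and with $\tau\leq C(jm+j^2\log_2m)$, for an absolute constant $C\geq1$.

Given $j$ and $k$, choose a power of two $m$ with $k/(4Cj)<m\leq k/(2Cj)$. If $j^2\log_2k\leq ck$ with $c=1/(16C^2)$, then $m>2j$ and $\tau\leq k$. The loss is at least $m^2/k\geq ck/j^2$.
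\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:star}]
Let $m=\lfloor(k/(300j))^{1/3}\rfloor$. The loss is always at least $1$, so assume $m\geq6$. Let $n=50m^2j$, and let $H$ be a set of $nm^2$ elements.

\smallskip
{\em Buckets.} We partition $H$ in three ways into $n$ {\em buckets} of size $m^2$, so that any $j$ or fewer elements can be matched to distinct buckets containing them. (This is a replication-based batch code \cite{IKOS}.) Choose the three partitions independently and uniformly at random. If Hall's condition fails, then for some $s\leq j$ there are $s$ elements all of whose buckets lie in a set of $s$ buckets. The probability of this is at most
\[\sum_{s=1}^{j}\binom{nm^2}{s}\binom{3n}{s}\Big(\frac sn\Big)^{3s}\ \leq\ \sum_{s=1}^{j}\Big(\frac{3e^2m^2s}{n}\Big)^s\ \leq\ \sum_{s\geq1}\Big(\frac{3e^2}{50}\Big)^s\ <\ 1 .\]
So suitable partitions exist. Each bucket has $m^2\geq3$ elements and each element is in three buckets, so a maximum matching covers all $3n$ buckets. Augmenting a matching never uncovers an element. Hence any $j$ or fewer elements are covered by a matching that also covers all buckets.

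\smallskip
{\em A hypergraph.} A {\em selector} has vertices $c_l,c'_l$ for $l\in[m]$, and edges $\{c_l,c'_{l'}\}$ for $l>l'$. A hitting set {\em selects} $l$ if it omits both $c_l$ and $c'_l$. At most one index can be selected. So a hitting set has at least $m-1$ vertices of the selector, and at least $m$ if it selects nothing. Any $l$ can be selected with $m-1$ vertices, namely the $c_i$ with $i>l$ and the $c'_i$ with $i<l$.

Give each bucket $y$ two selectors, and label its elements bijectively by $[m]\times[m]$. For $t\in y$ with label $(l,l')$, let $F(t,y)$ consist of the two vertices of index $l$ in the first selector and the two of index $l'$ in the second. The hypergraph $\mathcal G$ has these edges:
\begin{enumerate}
\item the edges of all selectors;
\item $F(t,y)\cup F(t,y')$, for each $t\in H$ and distinct buckets $y,y'$ containing $t$;
\item $F(t,y)\cup\{t\}$, for each bucket $y$ and $t\in y$.
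\end{enumerate}
Consider a hitting set of $\mathcal G$. If both selectors of a bucket select an index, they designate an element of $H$. This element is in the hitting set because of type 3, and different buckets designate different elements because of type 2. If a bucket designates nothing, its selectors contain at least $2m-1$ vertices of the hitting set. So the size is at least $3n(2m-1)$.

This bound is attained by letting the buckets designate their partners in any matching that covers all buckets. Consequently any $j$ or fewer elements of $H$ lie in a minimum hitting set of $\mathcal G$.

Obtain $\mathcal G'$ by replacing each edge $f$ of type 1 or 2 with all the edges $f\cup\{t\}$, for $t\in H$. A set that does not contain all of $H$ hits $\mathcal G'$ iff it hits $\mathcal G$. Since $|H|\geq6nm>3n(2m-1)$, the two hypergraphs have the same minimum hitting sets. Every edge of $\mathcal G'$ has exactly one element of $H$, and every element occurs in some edge. So $H$ is an S-minimal hitting set of $\mathcal G'$.

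\smallskip
{\em The instance.} Split the vertices into $13$ classes. One is $H$. A selector vertex is classified by the partition to which its bucket belongs, by which of the two selectors it is in, and by whether it is primed. No edge of $\mathcal G'$ has two vertices of one class.

Pad each edge with new vertices of its own, so that it has one vertex in each class. Let $P_i$ hold the $i$th class, and let $W$ hold the padded edges. The witnesses correspond to the edges of $\mathcal G'$. Each $W$-tuple and each padding tuple is in only one witness, and in a HS it can be exchanged for an original vertex of that edge. So $\tau=3n(2m-1)<6nm\leq k$, and $H$ is $j$-responsible, with $|H|/\tau>m/6$.

The last assertion of the theorem follows from this bound and Proposition~\ref{pro:general}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:hard}]
We use the following result of \cite{AK}: unless $P=\mathit{NP}$, there is an $\eta>0$ such that no polynomial-time algorithm finds, in every cubic graph $F$, an independent set of size at least $(1-\eta)\alpha(F)$, where $\alpha(F)$ is the maximum size.

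Let $F$ be cubic with $n$ vertices, and let $q=2j+1$. Let $T$ consist of isolated edges $e_{v,i}$, for vertices $v$ of $F$ and $i\in[q]$. Two distinct edges $e_{v,i}$ and $e_{v',i'}$ form a pair if $v$ and $v'$ are equal or adjacent. Each pair is listed {\em twice} in $\W$. The complement of a cover is an independent set of $F$ with an index chosen for each of its vertices. So minimum covers have size $\gamma=qn-\alpha(F)$. Since $q>2j$, the indices can be chosen to avoid any $2j$ given edges. Thus any $2j$ or fewer edges of $T$ lie in a minimum cover.

We use the notation of the proof of Lemma~\ref{lem:wire}. Suppose a minimum HS $M$ for $T^\W$ has $a$ edges in $T$, and these miss $u$ distinct pairs. Then $\gamma+\lambda=|M|\geq a+\lambda+2u$, while $\gamma\leq a+u$. So $u=0$ and $a=\gamma$, and $M$ has exactly $\ell$ new edges in each strip.

We claim that a set $J$ of at most $j$ edges of $T^\W$ is jointly most responsible iff, in each strip, the new edges of $J$ extend to a set of $\ell$ new edges that hits $\Delta_2,\ldots,\Delta_{L-1}$. Necessity follows from the previous paragraph. For sufficiency, take a minimum cover that contains the edges of $J$ in $T$, and both ends of each strip in which $J$ has a new edge. These are at most $2j$ edges. Add the given extensions on those strips, and lift as before on the others. The result is a minimum HS containing $J$.

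Strips have constant size, so this test takes polynomial time. Let $D$ be obtained from $T^\W$ by Lemma~\ref{lem:transfer}. By part (c) of that lemma, we can simulate the oracle for sets of at most $j$ tuples of $D$. To supply $\tau(D)$, run the algorithm once for each value in $[|D|]$, abort runs that exceed its time bound or query larger sets, and keep the smallest HS returned. By Lemmas~\ref{lem:transfer}(b) and~\ref{lem:wire}(a), a HS of size $\tau(D)+x$ yields an independent set of size at least $\alpha(F)-x$. Also, $\tau(D)\leq Cnj^2$ for an absolute constant $C$.

For (a), take $j=n^r$ for a fixed integer $r\geq1/\delta$. The construction has polynomial size, and $\tau(D)^{1/2-\delta}\leq j$ for large $n$. So a C-repair computed with the stated access would give a maximum independent set in polynomial time.

For (b), $\alpha(F)\geq n/4$ gives $\varepsilon\tau(D)\leq4Cj^2\varepsilon\,\alpha(F)$. It suffices to take $\varepsilon=\eta/(4Cj^2)$.
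\end{proof}

\end{document}
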